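# Directed Cognition with Many Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the payoff of Gabaix and Laibson's directed cognition algorithm for any number $N$ of goods, answering a question they left open. Beliefs are driven by independent Brownian motions with deterministic, weakly decreasing volatilities, and the agent reconsiders her plan arbitrarily often. When the goods start out tied, the algorithm does as well as an optimizer whose volatilities are divided by a factor of order $\log\log N$. This order cannot be improved. Under a regularity condition that covers constant variance, affine variance and normal Bayesian learning, an absolute constant suffices for all $N$ and all initial beliefs. Without the condition, unequal initial beliefs require an additive error, which is doubly exponentially small in the factor.

JEL classification: C61, D81, D83.

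Keywords: directed cognition, myopia, optimal stopping, value of information, bounded rationality.

# 1 Introduction

A rule of thumb for deliberation matters most when there is a lot to deliberate about. Take a family choosing among two hundred apartments. It can ask whether another hour spent on a given apartment is worth the trouble, and it can give the hour to the apartment for which the answer is most favorable. It cannot solve a dynamic program with four hundred state variables. How much does the short cut cost?

The family's rule is the directed cognition model of Gabaix and Laibson (2005), henceforth GL. For a choice between one uncertain good and a sure thing, their Proposition 3 traps the payoff $V^1$ of directed cognition and the optimal payoff $V$ between static value functions. Their Proposition 4 deduces that, when the two options start out tied,

$$V\big(0,\sqrt{2/\pi}\,\sigma\big)\le V^1(0,\sigma)\le V(0,\sigma), \tag{1}$$

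where $\sigma$ is the volatility of beliefs. GL point out that (1) is confined to a tie (footnote 10), and they leave upper bounds for three or more options as an open question (footnote 11).

We take up both issues, for independent goods with weakly decreasing volatilities and an agent who updates her plan continuously. *First*, we trap $V^1$ and $V$ between two rescalings of a single static value function, up to an additive error that vanishes at a tie. *Second*, we show that the best factor in the $N$-good version of (1) is of order exactly $1/\log\log N$. Likewise, the worst ratio $V(0,\sigma)/V^1(0,\sigma)$ is of order $\log\log N$. *Third*, we show that (1) does not extend beyond ties with any positive constant, even for two options. It does extend, with a constant independent of $N$, under a regularity condition that both of GL's examples satisfy. Our constants are explicit but very conservative. For two tied options, (1) remains the better bound.

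Our analysis connects to several literatures. Gabaix *et al.* (2006) test directed cognition in the laboratory. Frazier and Powell (2010), Chick and Frazier (2012) and Hay *et al.* (2012) develop related rules that look ahead at one alternative at a time, and compare their payoffs numerically. Chick, Li and Hong (2026) review selection with sampling costs. With a fixed budget in place of a flow cost, Wang and Powell (2016) study a myopic rule under a submodularity assumption, and Astudillo *et al.* (2021) show that myopic rules can lose an unbounded factor. Beyhaghi and Kleinberg (2019) and Chawla *et al.* (2024) design policies that secure a constant fraction of the optimal total payoff when values are nonnegative. Our bounds concern the myopic rule itself, and its net gain over choosing immediately.

We borrow two devices. We bound a maximum by a threshold plus a sum of excesses, as in Lai and Robbins (1976). We also represent a one-good value function by an auxiliary random variable. This is the idea behind the Whittle integral (Whittle 1980, Brown and Smith 2013) and the surrogate values of Chawla *et al.* (2024). The main new ingredient is a proof that directed cognition keeps a fixed share of its gross gain, however often it switches among goods.

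Section 2 presents the model. Section 3 states the bounds and shows that their orders are sharp. Section 4 concludes, and Appendix A contains the proofs.

# 2 Models of decision making

## 2.1 A setting with $N$ goods

The agent will consume one of $N\ge2$ goods. Let $a^i_t$ be her expectation of the payoff of good $i$, and let $a=(a^1,\dots,a^N)$ be her initial beliefs. Write

$$Y_t=\max_i a_t^i,\qquad a_t^{-i}=\max_{j\ne i}a_t^j,\qquad a^*=\max_i a^i,\qquad D(a)=a^*-\min_i a^i .$$

At time $t$ she gives good $i$ a share $u_i(t)\ge 0$ of her attention, with $\sum_i u_i(t)=1$. The time spent on good $i$ so far is $T_i(t)=\int_0^tu_i(s)\,ds$. Beliefs follow

$$da^i_t=\sigma_i(T_i(t))\sqrt{u_i(t)}\,dz^i_t ,$$

where the $z^i$ are independent Brownian motions.

Throughout, each $\sigma_i:[0,\infty)\to[0,\infty)$ is deterministic and weakly decreasing, as in GL's Proposition 3. The cumulative variance $\Sigma_i(t)=\int_0^t\sigma_i^2(s)\,ds$ is therefore concave. A sure thing is a good with $\sigma_i=0$. We write $\sigma=(\sigma_1,\dots,\sigma_N)$.

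Thinking costs $q>0$ per unit of time. An agent who stops at $\tau$ has payoff $E[Y_\tau-q\tau]$.

Some results use a further condition. Call $\sigma$ *regular* if

$$\Sigma_i(t)\ge\tfrac12\min\{\sigma_i^2(0)\,t,\ \Sigma_i(\infty)\}\qquad\text{for all } i\text{ and }t. \tag{2}$$

Constant variance is regular, and so is variance that falls linearly to zero. Learning a normally distributed payoff from a Brownian signal is also regular, since then $1/\Sigma_i(t)=1/(\sigma_i^2(0)t)+1/\Sigma_i(\infty)$. Multiplying $\sigma$ by a constant preserves regularity.

## 2.2 Rational cognition

A rational agent chooses progressively measurable attention shares and a stopping time with finite mean. We call $V(a,\sigma)$ the supremum of her payoff.

## 2.3 Directed cognition

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set

$$\psi(z)=\phi(z)-z\Phi(-z),\qquad w(x,s)=s\,\psi(|x|/s),\qquad w(x,0)=0 .$$

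Thus $w(x,s)=E(x+sZ)^+-x^+$ for a standard normal $Z$. Suppose that good $i$ has been studied for time $t$ and leads its best rival by $x$, which may be negative. Its myopic option value and its subjective value are

$$O_i(x,t)=\max_{h\ge0}\Big\{w\Big(x,\sqrt{\Sigma_i(t+h)-\Sigma_i(t)}\Big)-qh\Big\},\qquad S_i(x,t)=x^++O_i(x,t).$$

The function $O_i$ is even in $x$ and weakly decreasing in $|x|$. The function $S_i$ is convex and weakly increasing in $x$. As in GL, we write $S^1(x,\sigma_i)=S_i(x,0)$.

At each *review*, the agent computes

$$\ell_t=\max_i O_i\big(a^i_t-a_t^{-i},\,T_i(t)\big).$$

If $\ell_t=0$, she stops. Otherwise she selects a maximizing pair $(i^*,h^*)$, which is GL's Eq. (7). She thinks about $i^*$ for time $\min\{\delta,h^*\}$ and then reviews again. Should the reviews accumulate at a finite time, she stops there.

GL's theoretical analysis assumes continuous updating, which we formalize as the limit $\delta\to0$. Let $V^1(a,\sigma)$ be the lower limit, as $\delta\to0$, of the infimum of her payoff over measurable tie-breaking rules.

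# 3 Comparing directed cognition to rational cognition

## 3.1 Static bounds on the value functions

Our $N$-good subjective value function is

$$W(a,\sigma)=\min_{y\in\mathbb R}\Big\{y+\sum_{i=1}^N S^1(a^i-y,\sigma_i)\Big\}. \tag{3}$$

It compares each good with a common benchmark $y$, using a deterministic thinking time. The minimization is convex and one-dimensional. For one uncertain good and a sure payoff of zero, $W$ is GL's function $S^1$.

Set

$$\kappa=10^{-6},\qquad n_N=\max\{9,\ \lceil 2+\log_2\ln N\rceil\}.$$

**Proposition 1** *Suppose the volatilities are deterministic and weakly decreasing. For all $N\ge2$, all initial beliefs $a$, and every integer $n\ge n_N$,*

$$W(a,\kappa\sigma)\le V^1(a,\sigma)\le V(a,\sigma)\le W(a,2n\sigma)+N D(a)\exp(-2^{n-2}). \tag{4}$$

*If $\sigma$ is regular, then also $V(a,\sigma)\le W(a,9\sigma)$.*

The proof is in Appendix A. The lower bound does not deteriorate with $N$ and does not need regularity. The same function $W$ appears on both sides of (4), so we can eliminate it.

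## 3.2 The cost of myopia

**Proposition 2** *Under the assumptions of Proposition 1,*

$$V\Big(a,\frac{\kappa}{2n}\sigma\Big)\le V^1(a,\sigma)+ND(a)\exp(-2^{n-2}). \tag{5}$$

*When all goods start at zero,*

$$V\Big(0,\frac{\kappa}{2n_N}\sigma\Big)\le V^1(0,\sigma)\le V(0,\sigma)\le \frac{10\,n_N}{\kappa^{2}}\,V^1(0,\sigma). \tag{6}$$

*If $\sigma$ is regular, then for all $N$ and $a$,*

$$V\Big(a,\frac\kappa9\sigma\Big)\le V^1(a,\sigma)\le V(a,\sigma). \tag{7}$$

The proof is in Appendix A. Eq. (6) is the $N$-good counterpart of (1). Eq. (7) removes both the dependence on $N$ and the restriction to ties.

## 3.3 Sharpness of the bounds

The next Proposition shows that, without regularity, neither the additive error nor the factor $\log\log N$ can be removed. We choose the unit of time so that $q=1$.

**Proposition 3** *There are weakly decreasing volatilities with the following properties.*

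*(i) For each $\theta\in(0,1]$, there is a problem with two options, an uncertain good starting at $-1$ and a sure payoff of $0$, in which directed cognition stops at once and*

$$V^1(a,\sigma)=0,\qquad V(a,\theta\sigma)\ge\exp(-2^{28/\theta}).$$

*(ii) For each $N\ge6000$, there is an $N$-good problem in which, for all $\theta>0$,*

$$V^1(0,\sigma)\le18,\qquad V(0,\theta\sigma)\ge\frac\theta8\log_2\ln\lfloor N/2\rfloor-\frac52 .$$

The proof is in Appendix A.

Let $\theta_N$ be the supremum of the factors $\theta$ such that $V(0,\theta\sigma)\le V^1(0,\sigma)$ in every $N$-good problem. For $N\ge 6000$, Propositions 2 and 3 give

$$\frac{\kappa}{2n_N}\le\theta_N\le\frac{164}{\log_2\ln\lfloor N/2\rfloor}.$$

They also show that the worst ratio $V(0,\sigma)/V^1(0,\sigma)$ is of order $\log\log N$. For two options one unit apart, the worst value of $V(a,\theta\sigma)-V^1(a,\sigma)$ is $\exp(-2^{\Theta(1/\theta)})$ as $\theta\to0$.

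The examples exploit screening. A rational agent can put a long shot through a series of increasingly expensive tests and drop it at the first failure. A myopic agent budgets for the whole series in advance, and so declines to start. With $N$ candidates there is room for a number of tests of order $\log\log N$.

# 4 Conclusion

We have extended GL's payoff comparison to any number of independent goods. At a tie, the worst-case price of myopia grows like $\log\log N$. With regular learning, a constant rescaling of volatility covers all initial beliefs and all $N$.

The analysis has three limitations. First, the constants establish orders of magnitude and are of no use for calibration. Second, thinking about one good reveals nothing about the others. Third, the guarantee is for frequent reviews. We make no claim about an agent who always completes the planned duration $h^*$ before reconsidering.

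# 5 Appendix A: Longer proofs

Two facts are used repeatedly. The first concerns scaling. The function $S^1(x,\theta\sigma_i)$ is a supremum of functions that are convex in $(x,\theta)$. Hence $W(a,\theta\sigma)$ is convex in $\theta\ge0$. Since $W(a,0)=a^*$,

$$0\le W(a,\theta\sigma)-a^*\le\theta\,[W(a,\sigma)-a^*]\qquad\text{for }0\le\theta\le1. \tag{8}$$

The second adapts the submartingale argument in GL's proof of their Proposition 3. Fix $\varepsilon>0$. Let $\rho$ be the first review at which $\ell\le\varepsilon$, and let

$$G=E[Y_\rho]-a^*\ge 0$$

be the gross gain up to that time. Put $\bar\sigma=\max_i\sigma_i(0)$.

**Proposition 4** *For every $\delta$ and every tie-breaking rule, directed cognition stops at a time $\tau$ with finite mean, and $\rho$ is almost surely reached in finitely many reviews. Moreover,*

$$E[Y_\tau-q\tau]\ge a^*+G-qE\rho,\qquad \ell_0\le G+\varepsilon .$$

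**Proof.** At any review the agent could finish her previous plan. Hence $Y+\ell-qt$ is a submartingale along the review times $t_k$, which we hold constant after stopping.

Every option value is at most $\bar\ell=\max_h\{\phi(0)\bar\sigma\sqrt h-qh\}$, and $E\|a_{t_k}-a\|^2\le\bar\sigma^2Et_k$. Therefore $qEt_k\le\bar\ell+\bar\sigma\sqrt{Et_k}$, which gives $E\tau<\infty$. By Doob's inequality, $\sup_{t\le\tau}\|a_t\|$ is integrable. This justifies optional stopping here and below.

If there are infinitely many reviews, the chosen durations $h^*$ tend to zero, and so does $\ell\le\bar\sigma\sqrt{h^*}$. Thus $\ell_{t_k}\to0$ in all cases, and

$$E[Y_\tau-q\tau]\ge E[Y_\rho+\ell_\rho-q\rho]\ge a^*+\ell_0 .$$

Both inequalities follow, since $0\le\ell_\rho\le\varepsilon$. ∎

## 5.1 The gross gain of directed cognition

**Proposition 5** *For every $\delta$ and every tie-breaking rule, $W(a,\sigma/9)-a^*\le G+N\varepsilon$.*

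**Proof.** Label the goods so that good 1 leads initially, and normalize $a^1=a^*=0$. Put $G'=G+N\varepsilon$.

Given the state at a review $t$, introduce independent auxiliary variables $Z_i$, $i\neq1$, such that

$$E(Z_i-y)^+=S_i(a^i_t-y,T_i(t))\qquad\text{for all }y.$$

They exist because $S_i$ is convex and $S_i(x,\cdot)-x^+\to0$ as $|x|\to\infty$. Define

$$Q_t=E\Big(\max_{i\ne1}Z_i-a^1_t\Big)^+,$$

where the expectation is over the $Z_i$ only. Note that $0\le Q_t\le Y_t-a^1_t+N\bar\ell$.

We claim that $Q$ is a submartingale along the reviews. When the agent thinks about good 1, this is Jensen's inequality. When she thinks about $i\neq1$, let $Z^{-i}$ be the maximum of $a_t^1$ and the $Z_j$ with $j\ne1,i$. Then

$$Q_t=E\big[Z^{-i}-a^1_t+S_i(a^i_t-Z^{-i},T_i(t))\big].$$

For each fixed $y$, thinking about $i$ weakly raises the expectation of $S_i(a^i_t-y,T_i(t))$. Indeed, a plan of length $h$ that is carried out after the current step costs the same, and the step and the plan together reveal at least as much variance as the plan alone would have revealed. This proves the claim.

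At time $\rho$, take $y=2Y_\rho-a^1_\rho$. For every $i\ne1$ we have $y-a^i_\rho\ge|a^i_\rho-a^{-i}_\rho|$, whether or not $i$ leads. Hence $E(Z_i-y)^+\le\varepsilon$, and

$$Q_\rho\le y-a^1_\rho+\sum_{i\ne1}E(Z_i-y)^+\le2(Y_\rho-a^1_\rho)+N\varepsilon .$$

Since $Ea^1_\rho=0$, we obtain $Q_0\le2G'$.

Now consider the $Z_i$ at time 0. By Markov's inequality, they are all at most $4G'$ with probability at least $1/2$. Also,

$$\Big(\max_{i\ne1}Z_i\Big)^+\ge\sum_{i\ne1}(Z_i-4G')^+\,\mathbf 1\{Z_j\le4G'\text{ for all }j\ne1,i\}.$$

Independence therefore gives

$$\sum_{i\ne1}O_i(4G'-a^i,0)\le2Q_0\le4G'. \tag{9}$$

Let $L=-a^{-1}\ge0$ be the initial lead of good 1. Proposition 4 gives $O_1(L,0)\le\ell_0\le G'$.

Let tildes denote values for the volatilities $\sigma/2$, at time 0. Homogeneity of $w$ gives $\tilde O_i(x/2)\le O_i(x,0)/2$. Evaluate (3) at $y=2G'-L/2$. For $i\ne1$ we have $y-a^i\ge(4G'-a^i)/2$, so by (9) these goods contribute at most $2G'$. For good 1,

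$$y+\tilde S_1(-y)\le2G'-L/2+\tilde S_1(L/2)=2G'+\tilde O_1(L/2)\le\tfrac52G'.$$

Thus $W(a,\sigma/2)\le\frac92G'$. Apply (8) with $\theta=2/9$. ∎

## 5.2 The share of the gain spent on thinking

**Proposition 6** *Fix the problem and $\varepsilon>0$. For all sufficiently small $\delta$ and every tie-breaking rule,*

$$(1+2\cdot10^{-5})\,qE\rho\le G+\varepsilon .$$

**Proof.** The process $Y+\ell$ drifts upward at rate at least $q$. We construct a function $H$ of the state, with $0\le H\le\ell$, such that $Y+H$ drifts upward faster by a fixed factor. There are five steps.

A *plan* $P=(i,h)$ at the current state has gap $g=|a_t^i-a_t^{-i}|$, variance $v=\Sigma_i(T_i+h)-\Sigma_i(T_i)$ and cost $c=qh$. For $v>0$, set

$$z=g/\sqrt v,\qquad p=\Phi(-z),\qquad w=\sqrt v\,\psi(z).$$

Primes denote the same quantities for a second plan $P'$.

**1. The potential.** Let $\eta=10^{-3}$ and $\lambda=5/7$. Give each plan the score

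$$b(w,c)=(1-\eta)(w-c)^++\frac\eta\lambda\int_0^\lambda(w-ce^u)^+\,du .$$

This function is convex and homogeneous of degree one. It is weakly increasing and 1-Lipschitz in $w$, and it lies between $(1-\eta)(w-c)^+$ and $(w-c)^+$. For $w>c>0$,

$$b_w=1-\eta+\frac\eta\lambda\min\Big\{\ln\frac wc,\lambda\Big\},\qquad -b_c=1-\eta+\frac\eta\lambda\Big(\min\Big\{\frac wc,e^\lambda\Big\}-1\Big)\ge b_w .$$

Also, $b_{ww}=1.4\,\eta/w$ for $1<w/c<e^\lambda$, and $b_{ww}=0$ for $w/c>e^\lambda$. We need three properties on $w>c>0$.

(a) *The ratio $b/(w-c)$ is strictly increasing in $w/c$.* It is the average of $b_w$ over $[c,w]$.

(b) *The ratio $b/(wb_w)$ is increasing in $w/c$.* Take $c=1$. Since $b\le(w-1)b_w$, the numerator of its derivative satisfies
$$wb_w^2-b\,(b_w+wb_{ww})\ge b_w\,[\,b_w-(w-1)wb_{ww}]\ge b_w(1-3\eta).$$

(c) *We have $b^2\ge(1-\eta)\,b_w\,(w-c)^2$.* The function $b_w$ is concave in $w$, so its average over $[c,w]$ is at least $(1-\eta+b_w)/2\ge\sqrt{(1-\eta)b_w}$.

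Let $B$ be the highest score among all plans, so that $(1-\eta)\ell\le B\le\ell$. Define on $\mathbb R^2$

$$H(\ell,B)=\max_{0\le x\le2}\Big\{\Big(\frac{2x}5-\frac{\eta x^2}5\Big)\ell+\Big(1-\frac{2x}5\Big)B\Big\}. \tag{10}$$

The two weights are nonnegative and sum to at most one. Hence $0\le H\le\ell$ at every state. If $\ell>0$ and $x=(\ell-B)/(\eta\ell)$ lies in $[0,2]$, then this $x$ attains the maximum, and

$$H=B+\frac{(\ell-B)^2}{5\eta\ell}.$$

From now on $x$ has this meaning. At actual states, $x\le1$.

**2. The cost of a unit of variance.** Let $\mu(z)=\phi(z)/\Phi(-z)$. Sampford (1953) proves that $0<\mu'<1$ and $\mu''>0$. It follows that

$$k(z)=\frac{\mu'(z)}2=\frac{\phi(z)\psi(z)}{2\Phi(-z)^2}$$

increases from $k(0)=1/\pi$. It also follows that $(\psi(z)/\Phi(-z))^2=(\mu(z)-z)^2$ decreases from $2/\pi$. At $z=0.612$ we have $\mu(z)=1.2240\ldots$, and both functions are below $3/8$. Their minimum is therefore below $3/8$ for all $z\ge0$.

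Consider a plan with $w>c$ that maximizes either $w-c$ or $b$. Shortening it by a factor $\theta<1$ leaves cost $\theta c$ and, by concavity, variance at least $\theta v$. This cannot be an improvement. Differentiating at $\theta=1$, and using $-b_c\ge b_w$ in the second case, gives

$$\frac cv\le \frac{\partial w}{\partial v}=\frac{k(z)p^2}{w}.$$

We also have the identity $c/v=(c/w)(\psi(z)/p)^2p^2/w$, and $c(w-c)\le w^2/4$. Together these yield

$$\frac cv\le\min\Big\{\frac{k(z)p^2}{w},\ \ \frac{3p^2}{8w},\ \ \frac{p^2}{2\pi(w-c)}\Big\}. \tag{11}$$

**3. The drift over one step.** Consider a review with $\ell>\varepsilon$. Let $P=(i,h)$ be the chosen plan, and let $P'=(j,h')$ attain $B$. Both have net gain at least $(1-\eta)\varepsilon$.

Since $qh<w\le\sqrt v\le\bar\sigma\sqrt h$, and likewise for $P'$, their durations and variances lie in a fixed compact subset of $(0,\infty)$. Their gaps are then bounded. Also $x$ is bounded away from zero, because $\ell-B\ge w'-c'-b(w',c')>0$ on this compact set. Take $\delta$ below half the smallest possible duration.

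The step lasts $\delta$ and has variance $\nu\in(0,\bar\sigma^2\delta]$. Let $r=q\delta/\nu$. Concavity gives $r\le c/v$, and also $r\le c'/v'$ if $j=i$. Say that $i$ *leads* if $a^i_t=Y_t$. Let $\zeta\sim N(0,\nu)$ be the change in $a^i$, with its sign reversed if $i$ leads.

After the step, let $U$ and $U'$ be the expected consumption values from completing $P$ and $P'$. Let $\hat c$ be the remaining cost of $P'$, and let $\hat Y$ be the new maximal belief. The new value of $Y+H$ is at least

$$\hat Y+H\big(U-\hat Y-c+q\delta,\ b(U'-\hat Y,\hat c)\big).$$

By (10), this expression is weakly increasing in $\hat Y$ and in $U'$, so we may replace them by lower bounds. For $\hat Y$, use the new value of $a^i$ if $i$ leads, and $Y_t$ otherwise. This bound has mean $Y_t$. For $U'$ with $j\ne i$, compare $j$ only with a rival that was best before the step, choosing $i$ when possible.

Write $\omega(g,v)=\sqrt v\,\psi(g/\sqrt v)$ for all real $g$. The expected new value of $Y+H$ is then at least

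$$Y_t+E\,H\big(\omega(g-\zeta,v-\nu)-c+r\nu,\ b(\hat w,\hat c)\big), \tag{12}$$

where there are three cases:

| Case | $\hat w$ | $\hat c$ |
|---|---|---|
| I: $j=i$ | $\omega(g-\zeta,v'-\nu)$ | $c'-r\nu$ |
| II: $j\ne i$ and $a_t^{-j}=a_t^i$ | $\omega(g'-\zeta,v')$ | $c'$ |
| III: $j\ne i$ and $a_t^{-j}>a_t^i$ | $w'$ | $c'$ |

In Case II, either $i$ leads, or $j$ leads and $i$ is second. Either way, $g'\ge g$.

Call $P'$ *cheap* if $c'/w'<0.49$. If it is cheap, replace $b$ in (12) by its tangent plane at $(w',c')$. This can only lower (12), and it amounts to setting $b_{ww}=0$ below. If $P'$ is not cheap, then $w'/c'\le1/0.49<e^\lambda$, so $b$ is smooth near $(w',c')$.

In both situations the integrand of (12) is globally Lipschitz in $\zeta$. It also has uniformly bounded third derivatives on a fixed neighborhood of $(\zeta,\nu)=(0,0)$. We have $\omega_g=-p$ and $\omega_{gg}/2=\omega_v=k(z)p^2/w$. A Taylor expansion therefore shows that the expected increase in $Y+H$ is at least $\nu\Delta-C\delta^{3/2}$, where $C$ depends only on $\varepsilon,q,\bar\sigma$, and

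$$\Delta-r=\Big(1-\frac{2x}5\Big)(d-r)-\frac{\eta x^2}5\,r+\frac{(s-\beta p)^2}{5\eta\ell},\qquad\beta=\frac B\ell\ge1-\eta . \tag{13}$$

Here $s$ and $d$ are the slope in $\zeta$ and the drift per unit of variance of the second argument of $H$. With derivatives of $b$ taken at $(w',c')$, they are

$$\begin{aligned}
\text{I:}&\quad s=b_wp',&&d=-b_c\,r+\tfrac12b_{ww}p'^2,\\
\text{II:}&\quad s=b_wp',&&d=b_w\,k(z')p'^2/w'+\tfrac12b_{ww}p'^2,\\
\text{III:}&\quad s=0,&&d=0 .
\end{aligned}$$

**4. The inequality $\Delta\ge(1+0.028\,\eta)\,r$.**

Begin with Case I. If $P'$ is cheap, then $w'/c'>2$, so $-b_c\ge1+0.4\eta$. If it is not cheap, (11) applied to $P'$ gives $\frac12b_{ww}p'^2=0.7\eta\,p'^2/w'\ge\frac{28}{15}\eta r$, while $-b_c\ge1-\eta$. Either way, $d\ge(1+0.4\eta)r$. Eq. (13) then gives $\Delta-r\ge(0.24-0.2)\eta r$.

For Cases II and III we first show that

$$d\ge(1+0.86\,\eta)\,r\,\Big(\frac s{\beta p}\Big)^2. \tag{14}$$

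This is trivial in Case III. In Case II we have $b(w',c')\ge b(w,c)$ and $w'-c'\le w-c$. By (a), $w'/c'\ge w/c$, and hence $w'\le w$. Now $g/w=z/\psi(z)$ is increasing in $z$, and $g'\ge g$. So $z'\ge z$ and $k(z')\ge k(z)$.

If $P'$ is cheap, then $0.51w'\le w'-c'\le\ell$. The third bound in (11), applied to $P$, gives

$$d=\frac{k(z')s^2}{b_ww'}\ge\frac{0.51\,s^2}{\pi\ell}\ge1.02\,(1-\eta)^2\,r\Big(\frac s{\beta p}\Big)^2,$$

which implies (14).

If $P'$ is not cheap, (b) and (c) give

$$\frac{B^2}{b_w(w',c')\,w'}\ge\frac{b(w,c)^2}{b_w(w,c)\,w}\ge(1-\eta)\frac{\ell^2}w .$$

Using the first two bounds in (11) for $P$, we get

$$d\ge\frac{(k(z)+0.7\eta)\,s^2}{b_w(w',c')\,w'}\ge(1-\eta)\frac{(k(z)+0.7\eta)p^2}{w}\Big(\frac s{\beta p}\Big)^2\ge(1-\eta)\Big(1+\frac{28}{15}\eta\Big)r\Big(\frac s{\beta p}\Big)^2,$$

which again implies (14).

Now write $s=\beta p(1+\chi)$ and $y=1-2x/5$. Substitute (14) into (13), and use $(1+\chi)^2\ge1+2\chi$ and $p^2/\ell\ge2\pi r$:

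$$\frac{\Delta-r}r\ge0.86\,\eta y-\frac{\eta x^2}5+2(1+0.86\eta)\,y\chi+\frac{2\pi\beta^2}{5\eta}\chi^2 .$$

Minimize over $\chi$. Since $5(1+0.86\eta)^2/(2\pi\beta^2)<0.8$,

$$\frac{\Delta-r}{r}\ge\eta\,(0.86\,y-0.2\,x^2-0.8\,y^2).$$

The expression in parentheses is concave in $x$. It equals $0.06$ at $x=0$ and $0.028$ at $x=1$. This completes the step.

**5. Summation.** Each step before $\rho$ raises $Y+H$ in conditional expectation by at least $(1+2.8\cdot10^{-5})q\delta-C\delta^{3/2}$. For small $\delta$ this exceeds $(1+2\cdot10^{-5})q\delta$. Apply optional stopping, with $H\ge0$ at time 0 and $H\le\ell_\rho\le\varepsilon$ at time $\rho$. ∎

## 5.3 A bound for one good

**Proposition 7** *Under any policy, let $M=\pm(a^i_\tau-a^i)$ and $T=T_i(\tau)$. For $g\ge0$, put $A=qET+O_i(g,0)$. For every integer $n\ge2$,*

$$E(M-ng)^+\le9A+g\exp(-2^{n-2}). \tag{15}$$

*If $\sigma$ is regular, then $E(M-3g)^+\le9A$.*

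**Proof.** By continuity and a change of monetary unit, we may take $g=1$. Drop the index $i$ and let $R=\Sigma(T)$.

The Dambis–Dubins–Schwarz theorem (Revuz and Yor 1999, Chapter V) represents a continuous martingale as a Brownian motion run on the clock of its quadratic variation. Thus $M=\xi_R$, where $\xi$ is a Brownian motion on a possibly enlarged space and $R$ is a stopping time for the time-changed filtration.

Let

$$f(v)=E(\xi_v-1)^+=\sqrt v\,\psi(1/\sqrt v).$$

Since $f'(v)=\phi(1/\sqrt v)/(2\sqrt v)$, the function $f$ is increasing, and it is convex on $[0,1]$. Since $\psi(z)=\int_0^\infty u\,\phi(z+u)\,du\le\phi(z)/z^2$,

$$f(v)\le0.4\,v^{3/2}e^{-1/(2v)}. \tag{16}$$

By the definition of $O$,

$$f(\Sigma(t))\le qt+O(1,0)\qquad\text{for all }t. \tag{17}$$

In particular, $Ef(R)\le A$.

Set $v_j=2^{j+1-n}$ for $j=0,\dots,n-1$, and split the path into three parts:

$$\xi_R=\xi_{R\wedge v_0}+\sum_{j=0}^{n-2}\big(\xi_{R\wedge v_{j+1}}-\xi_{R\wedge v_j}\big)+\big(\xi_R-\xi_{R\wedge1}\big).$$

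For the first part, optional sampling and (16) give $E(\xi_{R\wedge v_0}-1)^+\le f(v_0)\le\exp(-2^{n-2})$.

For the second part, optional sampling gives, for any $v>0$,

$$E(\xi_{R\wedge2v}-\xi_{R\wedge v}-1)^+\le \Pr(R>v)\,f(v). \tag{18}$$

Convexity gives $f(v_j)\le f(v_{j+1})/2$, so $\sum_{j:\,v_j<R}f(v_j)\le2f(R)$. The bounds (18) for the $n-1$ increments therefore sum to at most $2A$.

The third part has mean zero and vanishes unless $R>1$. If that event has positive probability, let $\bar v=E[R\mid R>1]$. By Cauchy–Schwarz,

$$E(\xi_R-\xi_{R\wedge1})^+\le\tfrac12\Pr(R>1)\sqrt{\bar v}\le\frac{\Pr(R>1)f(\bar v)}{2\psi(1)}\le7A. \tag{19}$$

The last inequality uses $\psi(1)>1/14$, the concavity bound $\bar v\le\Sigma(E[T\mid R>1])$, and (17). Adding the three parts proves (15).

Now suppose that (2) holds and that $\sigma(0)>0$, since otherwise there is nothing to prove. This time take $v_0=\frac12\min\{1,\Sigma(\infty)\}$. By (2), $\Sigma(1/\sigma^2(0))\ge v_0$, so (17) gives

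$$f(v_0)\le q/\sigma^2(0)+O(1,0).$$

By Doob's inequality, $\xi$ reaches 1 by time $R\wedge v_0$ with probability at most $\min\{1,ER\}\le\min\{1,\sigma^2(0)ET\}$. Restarting at the hitting time gives

$$E(\xi_{R\wedge v_0}-2)^+\le\min\{1,\sigma^2(0)ET\}\,f(v_0)\le A .$$

By (18), the expected excess over 1 of the increment from $R\wedge v_0$ to $R\wedge 2v_0$ is at most $A$. The remaining increment is zero if $2v_0=\Sigma(\infty)$, and it is covered by (19) if $2v_0=1$. The total is at most $9A$. ∎

## 5.4 Proof of Proposition 1

For small $\delta$ and any tie-breaking rule, Propositions 4, 6 and 5 give

$$E[Y_\tau-q\tau]-a^*\ge10^{-5}G-\varepsilon\ge10^{-5}\,[W(a,\sigma/9)-a^*-N\varepsilon]-\varepsilon .$$

Let $\delta\to0$ and then $\varepsilon\to0$. Since $9\kappa\le10^{-5}$, Eq. (8) gives $W(a,\kappa\sigma)\le V^1(a,\sigma)$.

Directed cognition is a feasible policy, so $V^1\le V$.

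For the last inequality, take any policy for the volatilities $\sigma/n$. Its terminal beliefs are $a^i+M_i/n$, where $M_i$ is the change in belief under the same attention shares and stopping time with volatilities $\sigma$. For any $y$,

$$Y_\tau\le y+\sum_i(a^i-y+M_i/n)^+. \tag{20}$$

Since $EM_i=0$, we have $E(x+M_i/n)^+=x^++E(\pm M_i/n-|x|)^+$ for the appropriate sign. Divide (15) by $n\ge9$, sum over $i$, and subtract $qE\tau=q\sum_iET_i(\tau)$. This gives

$$V(a,\sigma/n)\le y+\sum_iS^1(a^i-y,\sigma_i)+\exp(-2^{n-2})\sum_i|a^i-y| .$$

The function $S^1(x,\sigma_i)-x/2$ is even and convex. As $N\ge2$, the objective in (3) is therefore weakly decreasing on $y\le\min_ia^i$. So it has a minimizer with $\min_ia^i\le y\le W(a,\sigma)$. For this minimizer, $|a^i-y|\le D(a)+W(a,\sigma)-a^*$. Since $N\exp(-2^{n-2})\le1$,

$$V(a,\sigma/n)-a^*\le2\,[W(a,\sigma)-a^*]+ND(a)\exp(-2^{n-2}).$$

By (8), the first term on the right is at most $W(a,2\sigma)-a^*$. Replacing $\sigma$ by $n\sigma$ proves (4).

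In the regular case, Proposition 7 gives $E(M/9-g)^+\le A$. The same use of (20) gives $V(a,\sigma/9)\le W(a,\sigma)$. ∎

## 5.5 Proof of Proposition 2

Apply the upper bound in (4) to $\kappa\sigma/(2n)$, and then the lower bound to $\sigma$. This proves (5) and the first inequality of (6). The regular upper bound, applied to $\kappa\sigma/9$, proves (7).

It remains to prove the last inequality of (6). Take $n=n_N$, and let $y\ge0$ attain $W(0,9\sigma)$. Apply (15) with $g=y$ to the volatilities $9\sigma$, and divide by 9. Bounding the maximum as in (20), with benchmark $ny/9$, gives

$$V(0,\sigma)\le\frac{ny}9+\sum_iS^1(-y,9\sigma_i)+\frac y9\le\frac{n+1}9\,W(0,9\sigma).$$

For $\theta\ge1$, concavity gives $\Sigma_i(\theta^2h)\le\theta^2\Sigma_i(h)$. Substituting the duration $\theta^2h$ shows that $S^1(\theta^2x,\theta\sigma_i)\le\theta^2S^1(x,\sigma_i)$. Hence $W(0,\theta\sigma)\le\theta^2W(0,\sigma)$ for every $\sigma$. It follows that

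$$W(0,9\sigma)\le81\kappa^{-2}W(0,\kappa\sigma)\le81\kappa^{-2}V^1(0,\sigma).$$

Finally, $9(n+1)\le10n$. ∎

## 5.6 Proof of Proposition 3

**1. Long shots.** Fix an integer $J\ge3$ and set $v_j=2^{j-J}$ for $j=0,\dots,J$. With $f$ as in Section 5.3, let

$$K(v)=\begin{cases}v\,f(v_0)/v_0&\text{if }0\le v\le v_0,\\ f(v)&\text{if }v_0\le v\le1.\end{cases}$$

The function $K$ is convex and strictly increasing, and $K\ge f$. A *long shot* is a good with $\Sigma=K^{-1}$ on $[0,f(1)]$ and $\Sigma=1$ afterwards. Its volatility is finite and weakly decreasing.

A plan of duration $h$ reveals variance at most $\Sigma(h)$, and $f(\Sigma(h))\le h$. So directed cognition never selects a long shot whose gap is at least 1.

**2. Screening.** Multiply the volatility by $\theta$. Test a long shot in stages $j=0,\dots,J$, where stage $j$ ends when $\Sigma$ reaches $v_j$. The good passes a stage if the belief rises by at least $\theta/4$ during it. It is dropped at the first failure.

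Stage $j$ costs at most $f(v_j)$ and has variance at least $\theta^2v_j/2$. From $(z+u)^2\le2z^2+2u^2$ we get $\Phi(-z)=\int_0^\infty\phi(z+u)\,du\ge e^{-z^2}/4$. So the probability $p_j$ of passing stage $j$ is at least $\frac14e^{-1/(8v_j)}$, and

$$\prod_{l=j}^Jp_l\ge\frac{v_j^2}4\,e^{-1/(4v_j)}.$$

The probability $\Pi$ of passing every stage therefore satisfies

$$\Pi\ge4^{-J-1}\exp(-2^{J-2})\ge\exp(-2^J).$$

By (16), the expected cost of testing the good is at most

$$\Pi\sum_{j=0}^J\frac{f(v_j)}{\prod_{l\ge j}p_l}\le1.6\,\Pi\sum_{k\ge0}2^{k/2}\exp(-2^k/4)<5\,\Pi ,$$

since the series is less than $2.9$. A good that passes every stage has gained at least $\theta(J+1)/4$.

**3. Part (i).** Take a long shot starting at $-1$, with $J=\lceil28/\theta\rceil-1$. Directed cognition stops at once and earns 0. Screening under $\theta\sigma$, and taking the sure thing upon failure, earns at least

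$$\Pi\,[\theta(J+1)/4-1-5]\ge\Pi\ge\exp(-2^{28/\theta}).$$

**4. Part (ii), rational cognition.** Take $m=\lfloor N/2\rfloor$ long shots, with $J=\lfloor\log_2\ln m\rfloor\ge3$. The other goods, which we call *ordinary*, have constant volatility 6. All goods start at 0.

Screen the long shots one after another, and consume the first that passes. If none passes, consume an ordinary good. Since $\Pi\ge1/m$, some long shot passes with probability at least $1/2$. By step 2, the expected total cost is at most 5 times that probability. Stopping at once is also feasible, so

$$V(0,\theta\sigma)\ge\tfrac12\,[\theta(J+1)/4-5]^+ .$$

This gives the stated bound.

**5. Part (ii), directed cognition.** Fix any $\delta$ and any tie-breaking rule. Let $T$ be the total time spent on ordinary goods, and let $F$ be the event that a long shot is ever selected.

At the first such selection all long shots are still at 0, so step 1 implies $0\le Y<1$. The option value of a long shot is at most $\phi(0)<0.4$. An ordinary good with belief above $-1$ would have gap below 2. Since $w$ is $\frac12$-Lipschitz in the gap, its option value would be at least $36/(8\pi)-1>0.4$. So every ordinary good has belief at most $-1$ at that moment.

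The sum of the squared ordinary beliefs, less 36 times the time spent on them, is a martingale. Hence $m\Pr(F)\le36\,ET$.

Condition on the history at the first selection of a long shot. The final belief $X$ about any long shot has quadratic variation at most 1, so $Ee^{uX}\le e^{u^2/2}$ for all $u$. By Jensen's inequality, the conditional expectation of the maximum of these beliefs and 0 is at most $\inf_{u>0}\{(\ln N)/u+u/2\}=\sqrt{2\ln N}$.

For the ordinary goods, use $x^+\le18+x^2/72$. The expected positive part of their maximum is at most $18+ET/2$. Combining these bounds,

$$E[Y_\tau-\tau]\le18+ET\Big(\frac12+\frac{36\sqrt{2\ln N}}m-1\Big)\le18\qquad\text{for }N\ge6000. \qquad ∎$$
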